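# Seen or Steered: A Sharp Condition for Sample Efficient Learning in POMDPs and PSRs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general guarantees for learning partially observable Markov decision processes (POMDPs) and predictive state representations (PSRs) assume known tests that reveal the whole state. We show that each direction of the state need only be *seen* by known tests or *steered* by known roll-in policies. The split may be unknown, approximate, and different at every step. We quantify this by the *Kalman coefficient* $\kappa$. Models with small $\kappa$ strictly include the generalized regular PSRs of Zhong et al. (2022).

We give a parameter-free algorithm that finds a near-optimal history-dependent policy using $\kappa^2$ times polynomially many episodes. Only the true model needs to have small $\kappa$. Conversely, for *every* choice of reset and test matrices, learning the stable systems equipped with them takes $\min\{\kappa^2,2^H\}/H$ episodes, where $H$ is the horizon. The two bounds evaluate $\kappa$ at inverse-polynomial tolerances, so the coefficient decides which resets and tests permit polynomial sample complexity. The main tool is a single exploration policy that tests an arbitrary candidate model against all policies at once.

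## 1 Introduction

In partially observable reinforcement learning, an agent controls a state that it never sees. Without further structure the problem is intractable. Two hidden states can encode a combination lock that takes exponentially many episodes to open (Krishnamurthy et al., 2016; Jin et al., 2020).

Zhong et al. (2022) asked for the weakest assumption that removes this obstruction. They introduced the generalized eluder coefficient (GEC) and bounded it for *generalized regular PSRs*, which include weakly revealing and decodable POMDPs. Liu et al. (2022b) and Chen et al. (2022a) independently found closely related classes. All three rest on the same hypothesis: the learner is given core tests whose outcome probabilities determine the state in a well-conditioned way.

Linear systems theory suggests that this is half of the picture. Kalman (1963) classifies the directions of a state by whether they are observable and whether they are controllable. The secret of a combination lock travels in a direction that is neither. This raises two questions.

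> Is learning tractable whenever no direction is both unobservable and uncontrollable? Is this the weakest condition on the available roll-ins and tests that guarantees tractability?

We answer both questions affirmatively. Suppose that at each step some subspace can be steered with strength $p$, up to error $\beta$, and that everything outside it can be seen with strength $q$. The *Kalman coefficient* $\kappa_\beta$ is the best value of $1/(pq)$. Our results are as follows.

- **A single-policy test (Theorem 4.1).** Every model $Q$ has an exploration policy whose prediction error controls the prediction error of $Q$ under all policies. The loss is linear in the Kalman coefficient of the true model. Nothing is assumed about $Q$.
- **An upper bound (Theorem 4.2).** A Bayesian mixture that runs this policy has $\kappa_0\sqrt T$ regret, up to polynomial factors. For inverse-polynomial $\beta$, its sample complexity is $\kappa_\beta^2$ times a polynomial. The tolerance $\beta$ does not shrink with the target accuracy.
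- **A converse (Theorem 4.4).** Quadratic dependence on the coefficient is necessary for every pair of reset and test matrices, not only for a worst-case pair.

The difficulty is in mixing the two mechanisms. Errors in seen directions telescope forward in time, and errors in steered directions telescope backward. Combining the two arguments bounds the error on a time interval by a polynomial multiple of the errors on shorter intervals, which gives a superpolynomial result. We replace this recursion by a quadratic inequality, of the form $z\le a+bz^2$, for all intervals simultaneously.

### 1.1 Related Works

**Learning with known tests.** Polynomial bounds are known for weakly revealing POMDPs (Jin et al., 2020; Liu et al., 2022a), decodable POMDPs (Efroni et al., 2022), and regular, well-conditioned and B-stable PSRs (Zhan et al., 2022; Liu et al., 2022b; Chen et al., 2022a; Zhong et al., 2022). These are the closest earlier results, and they correspond to a zero steered subspace. In that case the bounds of Chen et al. (2022a) have much better polynomial factors than ours, and Chen et al. (2023) give lower bounds. Other approaches assume value link functions (Uehara et al., 2022) or hidden states revealed in hindsight (Lee et al., 2023).

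**Conditions on the past.** Wang et al. (2022) assume both past and future sufficiency. Zhang and Jiang (2025) use belief coverage together with a revealing condition for off-policy evaluation. These works place both kinds of condition on the whole state. We need one of them in each direction.

**Finding tests.** Constructing tests from a candidate model goes back to the testing and learning of automata (Chow, 1978; Angluin, 1987). James and Singh (2004) study the discovery of core tests in PSRs. Our construction uses the maximal-volume principle of Goreinov and Tyrtyshnikov (2001), which also underlies barycentric spanners (Awerbuch and Kleinberg, 2008). The tensor-train cross approximation bounds of Savostyanov (2014) and Qin et al. (2022) lose a factor at each level of a binary recursion. Our quadratic inequality avoids this kind of loss.

**Exploration from an estimator.** Pairing a Bayesian mixture with a policy that tests it follows the estimation-to-decisions method (Foster et al., 2021; Chen et al., 2022b). That reduction is standard. Our contribution is the test and its converse.

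### 1.2 Notations

We write $\|\cdot\|_2$ for Euclidean and spectral norms, and $\operatorname{dist}$ for Euclidean distance. For a matrix $X$, let $\operatorname{weak}_q(X)$ be the span of the eigenvectors of $X^\top X$ with eigenvalue below $q^2$. The *overlap* of two subspaces is
$$\operatorname{ov}(U,V)=\max\{u^\top v: u\in U,\ v\in V,\ \|u\|_2,\|v\|_2\le1\}.$$

## 2 Preliminaries

### 2.1 Interactive Decision Making

The observation set $\mathcal O$ and action set $\mathcal A$ are finite, with $A=|\mathcal A|\ge2$. An episode has $H\ge2$ steps. At step $h$ the agent observes $o_h$ and chooses $a_h$.

For $0\le i\le j\le H$, a *path on the segment* $(i,j]$ is a sequence $\tau=(o_{i+1},a_{i+1},\dots,o_j,a_j)$. An empty segment has one empty path. We identify a history-dependent policy on a segment with the function $\pi(\tau)$ given by the product of its action probabilities. We identify a *model* with the function
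$$P(\tau)=\prod_{h=1}^H P(o_h\mid o_1,a_1,\dots,o_{h-1},a_{h-1})$$
on full paths. Thus a trajectory has probability $\pi(\tau)P(\tau)$. The policies form a compact convex set, and so do the models. For functions on consecutive segments, $\otimes$ denotes their product.

For a real function $\Phi$ on paths and a nonnegative function $\xi$, define
$$\|\Phi\|_\xi=\sum_\tau\xi(\tau)|\Phi(\tau)|,\qquad \|\Phi\|_\Pi=\max_\pi\|\Phi\|_\pi .$$
So $\|P-Q\|_\pi$ is the $\ell_1$ distance between two trajectory distributions.

**Learning objective.** The reward is a known function of the trajectory with values in $[0,1]$. Let $V^\pi$ be its expectation in the true model, and let $V^*=\max_\pi V^\pi$. As in Zhong et al. (2022), the learner predicts a policy $\pi^t$ in episode $t$ and may execute a different one. Its regret is
$$\operatorname{Reg}(T)=\sum_{t=1}^T(V^*-V^{\pi^t}).$$
The *sample complexity* of a class is the least $T\ge1$ such that some algorithm, after $T$ episodes, outputs a policy with expected suboptimality at most $\varepsilon$ on every member.

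### 2.2 Concrete Models: POMDP and PSR

**Definition 2.1.** A *$(d,\Gamma)$-representation* of $P$ consists of matrices $M_h(o,a)\in\mathbb R^{d_h\times d_{h-1}}$, with $d_0=d_H=1$ and $d_h\le d$. Write $M(\tau)$ for their product along $\tau$, with later steps on the left. We require $P(\tau)=M(\tau)$ on full paths, and
$$\sum_\tau\pi(\tau)\|M(\tau)x\|_2\le\Gamma\|x\|_2$$
for every segment, policy $\pi$ on it, and vector $x$. Here $\Gamma\ge1$.

**Example 2.2 (POMDP).** Consider $S$ hidden states, transition matrices $\mathbb T_{h,a}$ and emission matrices $\mathbb O_h$. Take $M_h(o,a)=\mathbb T_{h,a}\operatorname{diag}(\mathbb O_h(o\mid\cdot))$. Absorb the initial distribution into $M_1$ and the all-ones row into $M_H$. Since $\sum_\tau\pi(\tau)\|M(\tau)x\|_1\le\|x\|_1$, this is an $(S,\sqrt S)$-representation.

**Example 2.3 (PSR).** Suppose that for each $h$ the functions $P(\tau,\cdot)$, with $\tau$ a path on $(0,h]$, span a space of dimension at most $d$. Let $M_{h+1}(o,a)$ send a function $x$ in this space to $x(o,a,\cdot)$. Then $\sum_\tau\pi(\tau)\|M(\tau)x\|_\Pi\le\|x\|_\Pi$. John's theorem gives coordinates in which $\|x\|_2\le\|x\|_\Pi\le\sqrt d\|x\|_2$. Hence every PSR of rank $d$ has a $(d,\sqrt d)$-representation.

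## 3 Complexity Measure: The Kalman Coefficient

For each $h$, fix a *roll-in policy* $\mu_h$ on $(0,h]$ and a *test policy* $\rho_h$ on $(h,H]$. Both are known to the learner, and both may be uniformly random. Given a representation, define
$$\mathcal K_h=\Big\{\sum_\tau\mu_h(\tau)g(\tau)M(\tau):|g|\le1\Big\},\qquad |x|_h=\sum_\tau\rho_h(\tau)|M(\tau)x|.$$
The set $\mathcal K_h$ contains the signed states obtained by reweighting the roll-in. The seminorm $|x|_h$ measures how strongly the test responds to $x$.

**Definition 3.1 (Kalman Coefficient).** For $\beta\ge0$, let $\kappa_\beta$ be the infimum of $1/(pq)$ over $p,q\in(0,1]$ such that, for every $0<h<H$, some subspace $\mathcal N_h\subseteq\mathbb R^{d_h}$ satisfies:

1. *(Seen outside.)* $|x|_h\ge q\operatorname{dist}(x,\mathcal N_h)$ for all $x$.
2. *(Steered inside.)* $\operatorname{dist}(x,p^{-1}\mathcal K_h)\le\beta$ for all unit vectors $x\in\mathcal N_h$.

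If no such pair exists, set $\kappa_\beta=\infty$.

The learner does not know the subspaces, and the dynamics need not preserve them.

### 3.1 Relationship with Known Tractable Models

In a PSR with core tests, $P(\tau,\tau')=\mathbf m(\tau')\mathbf q(\tau)$, where $\mathbf q(\tau)$ lists the joint probabilities of $\tau$ and each core test. The first condition for an $\alpha$-generalized regular PSR (Zhong et al., 2022) is
$$\|\mathbf m(\cdot)\mathbf x\|_\Pi\le\|\mathbf x\|_1/\alpha\quad\text{for all }\mathbf x,\text{ at every step}.\tag{3.1}$$
Let $U_A$ bound the number of action sequences among the core tests at a step.

**Lemma 3.2 (Generalized Regular PSR).** Suppose that (3.1) holds, and let $\rho_h$ play a uniformly random core action sequence. Then Example 2.3 has $\kappa_0\le\max\{1,U_A/\alpha\}$.

For a POMDP, let $b(\tau)$ be the posterior distribution of $s_{h+1}$ given a path on $(0,h]$. Let $\Sigma_h=\mathbb E_{\mu_h}[bb^\top]$.

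**Lemma 3.3 (Partly Revealing POMDP).** Let $p,q\in(0,1]$. If
$$\operatorname{ov}\big(\operatorname{weak}_p(\Sigma_h),\operatorname{weak}_q(\mathbb O_{h+1})\big)\le\beta\quad\text{for all }0<h<H,$$
then Example 2.2 has $\kappa_\beta\le1/(pq)$.

The weakly revealing condition says that the second subspace is zero. Belief coverage says that the first is zero. Lemma 3.3 only asks that they be nearly orthogonal.

**Lemma 3.4 (Recognizable or Resettable States).** Suppose that at each step every hidden state has one of two properties:

- it emits, with probability at least $\alpha$, an observation that no other state emits;
- some action leads to it with probability one from every state.

Then $\kappa_0\le A/\alpha$ for uniform roll-ins.

The proofs are in Appendix A.

The class in Lemma 3.4 contains all tabular MDPs, so it includes hard exploration problems. It also contains two-state combination locks with two reset actions, in which only the last observation is informative. Any fixed test policy at time 1 enters some secret with probability at most $2^{-(H-2)}$. By (A.1), common core tests for these locks must therefore have $U_A/\alpha\ge2^{H-2}$. Thus the inclusion in Lemma 3.2 is strict, by an exponential factor.

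| Model class | Steered subspace | Coefficient |
|---|---|---|
| Generalized regular PSR | $\{0\}$ | $\kappa_0\le\max\{1,U_A/\alpha\}$ |
| Partly revealing POMDP | $\operatorname{weak}_q(\mathbb O_{h+1})$ | $\kappa_\beta\le1/(pq)$ |
| Recognizable or resettable states | Span of the resettable states | $\kappa_0\le A/\alpha$ |

## 4 Algorithm and Theoretical Guarantees

Throughout, $W=\Gamma dAH$.

### 4.1 Generic Algorithm

**Theorem 4.1 (Single-Policy Test).** There is an absolute constant $c$ with the following property. For every model $Q$ there is a policy $\pi_{\exp}(Q)$, depending only on $Q$ and $\{\mu_h,\rho_h\}$, such that
$$\|P-Q\|_\Pi\le W^{cm}\,\kappa_\beta\,\|P-Q\|_{\pi_{\exp}(Q)}+(W^c\beta)^m.$$
This holds for every model $P$ with a $(d,\Gamma)$-representation, every $\beta$ for which that representation has $\kappa_\beta<\infty$, and every integer $m\ge1$.

The proof occupies Appendices B and C. The policy concatenates a roll-in, $O(m)$ middle pieces, and a test. Each middle piece is either one random action or a maximal-volume experiment of $Q$. Further experiments check that $Q$ is close to low rank.

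The GEC inequality compares prediction error with training error on past data. Theorem 4.1 compares it with the error on one new experiment, so the algorithm needs no optimism.

> **Algorithm 1 (Mixture with Single-Policy Tests).**
> Input: a prior $p^1$ on a countable class $\mathcal H=\{P_f\}$ of models. For $t=1,\dots,T$:
>
> 1. Form $Q_t=\sum_f p^t(f)P_f$, and predict an optimal policy $\pi^t$ of $Q_t$.
> 2. Execute $\pi_{\exp}(Q_t)$ and observe a trajectory $\tau^t$.
> 3. Set $p^{t+1}(f)\propto p^t(f)P_f(\tau^t)$.

### 4.2 Upper Bounds

For the true model $P$, let
$$\omega_T=\inf_f\Big\{\log\frac1{p^1(f)}+T\sup_\pi\operatorname{KL}(\pi P\,\|\,\pi P_f)\Big\}.$$
If $\mathcal H$ is finite and contains $P$, the uniform prior gives $\omega_T\le\log|\mathcal H|$.

**Theorem 4.2.** If the true model has a $(d,\Gamma)$-representation with $\kappa_\beta<\infty$, then for all $m\ge1$, Algorithm 1 satisfies
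$$\mathbb E\operatorname{Reg}(T)\le\mathbb E\sum_{t=1}^T\|P-Q_t\|_\Pi\le W^{cm}\kappa_\beta\sqrt{2T\omega_T}+T(W^c\beta)^m.$$

**Corollary 4.3.**

1. $\mathbb E\operatorname{Reg}(T)\le W^c\kappa_0\sqrt{2T\omega_T}$ whenever $\kappa_0<\infty$.
2. Let $\beta=W^{-3c}$ and $\varepsilon\le1$. If $T\ge16W^{2c}\kappa_\beta^2\omega_T/\varepsilon^3$, then the uniform mixture of $\pi^1,\dots,\pi^T$ has expected suboptimality at most $\varepsilon$.
3. A single prior achieves $\omega_T=O\big(H(S^2A+S|\mathcal O|)\log(S|\mathcal O|HT)\big)$ for all POMDPs with $S$ states.

Appendix D proves both statements. The number of observations enters only through $\omega_T$. Exploration ignores the reward, so the same data serve every reward function.

### 4.3 A Matching Lower Bound for Every Interface

To study necessity, we fix the resets and tests and leave the dynamics free. An *interface* is a pair $K,L\in\mathbb R^{n\times n}$ with $\|K\|_2,\|L\|_2\le1$. For $H\ge3$ and $\Gamma\ge1$, define a class $\mathcal M(K,L,\Gamma,H)$ as follows.

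Observations are $\pm1$, and there is a hidden vector $x_h\in\mathbb R^n$. At each step $h\le H-1$ the agent chooses one of $3n+2$ actions:

- A *control* $a\in\{0,1\}$ sets $x_h=D_{h,a}x_{h-1}$.
- A *reset* $(j,\pm)$ sets $x_h$ to $\pm$ the $j$th column of $K$.
- A *test* $i$ sets $x_h=0$ and gives $o_{h+1}$ the conditional mean $(Lx_{h-1})_i/(2\Gamma)$.

If $a_{H-1}$ is not a test, then $o_H$ has conditional mean $y^\top x_{H-1}/(2\Gamma)$. All other observations are fair coins. The reward is one if $a_1,\dots,a_{H-1}$ are all controls and $o_H=1$, and zero otherwise.

The unknowns are $x_0$, $y$ and the matrices $D_{h,a}$. We require only that $\|x_0\|_2,\|y\|_2\le1$ and that all products of control matrices over consecutive steps have norm at most $\Gamma$. These models are PSRs of rank at most $n+2$. Define
$$\kappa_\beta(K,L)=\inf\Big\{\frac1{pq}:p,q\in(0,1],\ \operatorname{ov}\big(\operatorname{weak}_p(K^\top),\operatorname{weak}_q(L)\big)\le\beta\Big\}.$$

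**Theorem 4.4 (Characterization).** There is an absolute constant $c'$ such that, for every interface and every $\varepsilon\le1/(16\Gamma)$, the sample complexity $T^*$ of $\mathcal M(K,L,\Gamma,H)$ satisfies
$$\frac{\min\{\kappa_{1/\Gamma}(K,L)^2,\,2^H\}}{H}\ \le\ T^*\ \le\ \frac{(\Gamma nH)^{c'}}{\varepsilon^3}\,\kappa_\beta(K,L)^2\log\frac{\kappa_\beta(K,L)}{\varepsilon},$$
where $\beta=(\Gamma nH)^{-c'}$.

**Corollary 4.5.**

1. A sequence of interfaces $(K_n,L_n)$ has polynomial sample complexity for all polynomially bounded $\Gamma,H,1/\varepsilon$ if and only if $\kappa_{\beta(n)}(K_n,L_n)$ is polynomially bounded for every inverse-polynomial $\beta(n)$.
2. Fix an interface. If $\ker L\subseteq\operatorname{range}K$, then $T^*$ is polynomial in $\Gamma,H,1/\varepsilon$. Otherwise $T^*\ge2^H/H$ for all sufficiently large $\Gamma$ and all $\varepsilon\le1/(16\Gamma)$.

The proofs are in Appendix E.

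## 5 Conclusion

Observability can be replaced, direction by direction, with the ability to steer. Among conditions that refer only to the available resets and tests, the Kalman coefficient determines when polynomial sample complexity is possible. The exponent of the coefficient is exactly two.

Several limitations remain. The converse does not exclude learning from extra assumptions on the dynamics, such as fast mixing. The two sides of Theorem 4.4 use different inverse-polynomial tolerances, and we have not optimized the powers of $W$. Our algorithm is not computationally efficient.

## A Proofs for the Examples

We use two consequences of the singular value decomposition.

- **(F1)** $\|Xx\|_2\ge q\operatorname{dist}(x,\operatorname{weak}_q(X))$.
- **(F2)** If $\operatorname{ov}(\operatorname{weak}_p(X^\top),V)\le\beta$, then each unit vector of $V$ is within $\beta$ of $Xz$ for some $\|z\|_2\le1/p$.

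**Proof of Lemma 3.2.** A vector in Example 2.3 has the form $x=\sum_\tau u(\tau)P(\tau,\cdot)=\mathbf m(\cdot)\mathbf x$, where $\mathbf x=\sum_\tau u(\tau)\mathbf q(\tau)$. Extend each core action sequence arbitrarily to the end of the episode. The coordinates of $\mathbf x$ belonging to one sequence are sums of $x$ over disjoint sets of paths that follow its extension. Summing over sequences gives $\|\mathbf x\|_1\le U_A|x|_h$. By (3.1),
$$\|x\|_2\le\|x\|_\Pi\le(U_A/\alpha)|x|_h.\tag{A.1}$$
Take $\mathcal N_h=\{0\}$ and $p=1$. ∎

**Proof of Lemma 3.3.** Take $\mathcal N_h=\operatorname{weak}_q(\mathbb O_{h+1})$. Marginalizing to the next observation gives $|x|_h\ge\|\mathbb O_{h+1}x\|_1$, so (F1) gives the first condition. If $\|z\|_2\le1/p$, then $|b^\top z|\le1/p$, and hence $\Sigma_hz=\mathbb E_{\mu_h}[(b^\top z)b]\in p^{-1}\mathcal K_h$. Now (F2) gives the second condition. ∎

**Proof of Lemma 3.4.** Let $\mathcal N_h$ be spanned by the resettable states. The private observations of the other states give $|x|_h\ge\|\mathbb O_{h+1}x\|_1\ge\alpha\operatorname{dist}(x,\mathcal N_h)$. For a unit vector $x\in\mathcal N_h$, choose one reset action per resettable state. Set $g(\tau)=x_s$ when the last action of $\tau$ is the one chosen for $s$, and $g(\tau)=0$ otherwise. This shows that $x/A\in\mathcal K_h$. ∎

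## B Maximal-Volume Techniques

A *probe* on a segment is a function $e$ with $|e|\le\pi$ for some policy $\pi$. Write $\Phi[e]=\sum_\tau e(\tau)\Phi(\tau)$, and define $M[e]$ in the same way. Then $\|\Phi\|_\Pi=\max_e\Phi[e]$ and $\|M[e]\|_2\le\Gamma$. Products of probes on consecutive segments are probes.

A *design of weight $w$* is a function $\xi$ with $0\le\xi\le w\pi$ for some policy $\pi$. By convexity, a sum of designs is a design, and the weights add.

The first lemma removes the dependence of a policy's future on its past. It is in the spirit of the decoupling argument of Zhang (2022).

**Lemma B.1.** Split a segment into two consecutive parts, and let $\Phi(\tau,\sigma)$ be a function on its paths. Put $\|\Phi\|_\otimes=\max|\Phi[u\otimes t]|$, over probes $u,t$ on the two parts. There is a design $\xi$ of weight $d^2+2$ such that every matrix $\Phi^*(\tau,\sigma)$ of rank at most $d$ satisfies
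$$\|\Phi\|_\Pi\le d^2\|\Phi\|_\otimes+\|\Phi-\Phi^*\|_\xi.$$

**Proof.** Let the policy $\pi(\tau,\sigma)=\nu(\tau)\pi_\tau(\sigma)$ attain $a=\|\Phi\|_\Pi$. We may assume $a>0$. Define
$$a_\tau=\nu(\tau)\|\Phi(\tau,\cdot)\|_{\pi_\tau},\qquad a^*_\tau=\nu(\tau)\|\Phi^*(\tau,\cdot)\|_{\pi_\tau},\qquad\bar\pi=\sum_\tau\frac{a_\tau}{a}\pi_\tau.$$
Let $\delta_1=\|\Phi-\Phi^*\|_\pi$ and $\delta_2=\|\Phi-\Phi^*\|_{\nu\otimes\bar\pi}$. Then $\sum_\tau|a_\tau-a^*_\tau|\le\delta_1$.

Restricted to the support of $\bar\pi$, the rows of $\Phi^*$ span a space of dimension at most $d$, normed by $\|\cdot\|_{\bar\pi}$. By Auerbach's lemma, it has a basis of unit vectors $b_s$ whose coordinate functionals have norm one. By Hahn–Banach, these functionals have the form $x\mapsto x[t_s]$ with $|t_s|\le\bar\pi$. So whenever $a_\tau>0$,
$$a^*_\tau\le\sum_s\nu(\tau)\,\big|\Phi^*(\tau,\cdot)[t_s]\big|\,\|b_s\|_{\pi_\tau}.$$
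For each $s$,
$$\sum_\tau\nu(\tau)\big|\Phi^*(\tau,\cdot)[t_s]\big|\le\|\Phi\|_\otimes+\delta_2,\qquad\sum_\tau a_\tau\|b_s\|_{\pi_\tau}=a.$$
The Cauchy–Schwarz inequality now gives
$$a-\delta_1\le\sum_\tau\sqrt{a_\tau a^*_\tau}\le d\sqrt{a(\|\Phi\|_\otimes+\delta_2)}\le\frac a2+\frac{d^2}2(\|\Phi\|_\otimes+\delta_2).$$
Take $\xi=2\pi+d^2\,\nu\otimes\bar\pi$, which does not depend on $\Phi^*$. ∎

A *compression* of a nonempty segment $I$ consists of at most $d^2$ pairs $(\phi_s,e_s)$, where $e_s$ is a probe on $I$ and $\phi_s$ is a function on its paths with $\|\phi_s\|_\Pi\le1$. It acts on functions of full paths by
$$(\mathcal G_I\Phi)(\tau',\tau,\tau'')=\sum_s\phi_s(\tau)\sum_\sigma e_s(\sigma)\Phi(\tau',\sigma,\tau''),$$
where $\tau$ and $\sigma$ are paths on $I$. For any policy $\pi$, the triangle inequality gives
$$\|\mathcal G_I\Phi\|_\pi\le\|\Phi\|_{\xi},\qquad
\xi(\tau',\sigma,\tau'')=\sum_s\pi(\tau')|e_s(\sigma)|\sum_\tau\pi(\tau\mid\tau')|\phi_s(\tau)|\,\pi(\tau''\mid\tau',\tau).\tag{B.1}$$
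The inner sum is a combination of policies with total coefficient at most one. So $\xi$ is a design of weight $d^2$, independent of $\Phi$. In particular, $\|\mathcal G_I\Phi\|_\Pi\le d^2\|\Phi\|_\Pi$.

**Lemma B.2.** Given a model $Q$, an integer $d$ and a nonempty segment $I$, there are a compression $\mathcal G_I$ and a design $\xi_I$ of weight $(2d)^{O(1)}$ such that
$$\|Q-\mathcal G_IQ\|_\Pi\le\|P-Q\|_{\xi_I}$$
for every $P$ with a representation of dimension $d$. For $I=(0,H]$, we can arrange that $\mathcal G_IP=Q$ for every model $P$.

**Proof.** For $I=(0,H]$, take a single pair with $\phi_1=Q$ and $e_1$ any policy. Now let $I=(i,j]$ be any other segment.

*Step 1: Choice of compression.* A *context* $z=(u,t)$ is a pair of probes on $(0,i]$ and $(j,H]$. Write $Q(e,z)=Q[u\otimes e\otimes t]$. Let $v_k$ be the maximum of $|\det(Q(e_a,z_b))_{a,b\le k}|$ over probes and contexts. Then $v_1=1$. Let $r$ be the largest $k\le d^2$ with $v_k>0$, and fix maximizers $e_1,\dots,e_r$ and $z_1,\dots,z_r$.

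Define linear functionals $\phi_s$ by
$$Q(e,z_b)=\sum_{s\le r}\phi_s[e]\,Q(e_s,z_b),\qquad b\le r.$$
Cramer's rule and maximality give $|\phi_s[e]|\le1$ for every probe, so this is a compression. Put $R=Q-\mathcal G_IQ$. The Schur complement formula gives
$$|R[u\otimes e\otimes t]|\le v_{r+1}/v_r\quad\text{for all probes }u,e,t.\tag{B.2}$$

*Step 2: Testing the volume ratio.* If $v_{r+1}=0$, put $\xi_0=0$. Otherwise $r=d^2$. Let $X=(Q(e'_a,z'_b))$ attain $v_{r+1}$, with $z'_b=(u'_b,t'_b)$. Every entry of $X^{-1}$ has absolute value at most $v_r/v_{r+1}$.

The corresponding matrix $X^*$ for $P$ has entries $M[t'_b]M[e'_a]M[u'_b]$. It is singular, because the $d^2+1$ matrices $M[e'_a]$ are linearly dependent. A nonzero null vector $w$ satisfies $w=X^{-1}(X-X^*)w$. Taking sup norms yields
$$v_{r+1}/v_r\le\sum_{a,b}|X_{ab}-X^*_{ab}|\le\|P-Q\|_{\xi_0},\qquad\xi_0=\sum_{a,b}|u'_b\otimes e'_a\otimes t'_b|.\tag{B.3}$$

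*Step 3: From product probes to policies.* The function $R^*=P-\mathcal G_IP$ equals
$$M(\tau'')\Big(M(\tau)-\sum_s\phi_s(\tau)M[e_s]\Big)M(\tau').$$
It therefore has rank at most $d$ across time $i$ and across time $j$. Write $R_u=\sum_{\tau'}u(\tau')R(\tau',\cdot)$, and fix a probe $u$ maximizing $\|R_u\|_\Pi$. Apply Lemma B.1 to $R$ at time $i$, and then to $R_u$ at time $j$. With (B.2), this gives
$$\|R\|_\Pi\le d^4\,v_{r+1}/v_r+\|R-R^*\|_{\xi_1+d^2|u|\otimes\xi_2},$$
where $\xi_1,\xi_2$ have weight $d^2+2$ and do not depend on $P$. Finally, $R^*-R=(1-\mathcal G_I)(P-Q)$. So (B.1) and (B.3) finish the proof. ∎

## C Proof of the Single-Policy Test

Fix $Q$, $d$ and $m$, and take the compressions from Lemma B.2. Let $P$ have a $(d,\Gamma)$-representation, and let $p,q,\{\mathcal N_h\}$ satisfy Definition 3.1.

### C.1 An Algebra of Paths

Consider functions $\mathsf X$ that assign a matrix $\mathsf X(\tau)\in\mathbb R^{d_j\times d_i}$ to each path on each segment $(i,j]$, including empty segments. Multiply them by
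$$(\mathsf X\mathsf Y)(\tau)=\sum_{\tau=\tau'\tau''}\mathsf X(\tau'')\mathsf Y(\tau').$$
The unit is the identity matrix on empty paths and zero elsewhere. Define
$$\|\mathsf X\|_{ij}=\max_{\pi,\ \|x\|_2\le1}\sum_{\tau\text{ on }(i,j]}\pi(\tau)\|\mathsf X(\tau)x\|_2,\qquad\|\mathsf X\|=\max_i\sum_{j\ge i}\|\mathsf X\|_{ij}.$$
Summing over the later part of a path first gives $\|\mathsf{XY}\|_{ij}\le\sum_h\|\mathsf X\|_{hj}\|\mathsf Y\|_{ih}$. Hence $\|\cdot\|$ is submultiplicative.

Let $\mathsf M(\tau)=M(\tau)$. Let $\mathsf B$ be the identity on empty paths, $-M(\tau)$ on paths of length one, and zero on longer paths. Then $\mathsf{BM}=\mathsf{MB}=1$.

Let $\mathsf G$ be the identity on empty paths. On a nonempty segment, set $\mathsf G(\tau)=\sum_s\phi_s(\tau)M[e_s]$, using that segment's compression. Thus $\mathsf G$ is the guess for $\mathsf B^{-1}$ suggested by $Q$. Define
$$\mathsf N=\mathsf M-\mathsf G,\qquad\mathsf E=\mathsf{BN}=1-\mathsf{BG},\qquad\mathsf F=\mathsf{NB}=1-\mathsf{GB}.$$
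The norms of $\mathsf B,\mathsf N,\mathsf F$ are at most $\lambda=4(H+1)d^2\Gamma^2$.

Set $\mathcal N_0=\mathbb R$ and $\mathcal N_H=\{0\}$, so that both conditions of Definition 3.1 also hold at the endpoints. For each $h$, take an orthonormal basis $(v_l)$ of $\mathcal N_h$ and points $k_l\in p^{-1}\mathcal K_h$ with $\|k_l-v_l\|_2\le\beta$. At $h=0$, take $k_1=v_1=1$.

Let $\mathsf S$ and $\mathsf C$ be supported on empty paths. At time $h$, $\mathsf S$ is the orthogonal projection onto $\mathcal N_h^\perp$, and $\mathsf C$ is $\sum_lk_lv_l^\top$. Then
$$\|\mathsf S\|\le1,\qquad\|1-\mathsf S\|\le1,\qquad\|1-\mathsf S-\mathsf C\|\le\gamma:=\sqrt d\,\beta.$$
Put $\mathsf Z=\mathsf{SNC}$. On full paths, $\mathsf Z=P-Q$. Therefore
$$\|P-Q\|_\Pi\le\|\mathsf Z\|.\tag{C.1}$$

### C.2 What the Exploration Policy Measures

Define
$$\mathcal J=\{\mathsf E\}\cup\{\mathsf F^{r+1},\ \mathsf{BF}^{r+1},\ \mathsf F^r\mathsf{GE},\ \mathsf{BF}^r\mathsf{GE}:0\le r\le m\},\qquad\eta=\max_{\mathsf J\in\mathcal J}\|\mathsf{SJC}\|.$$

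**Lemma C.1.** There is a policy $\pi_{d,m}(Q)$, independent of $P$, such that
$$\eta\le\frac{(dAH)^{O(m)}}{pq}\,\|P-Q\|_{\pi_{d,m}(Q)}.$$

**Proof.** Fix $\mathsf J\in\mathcal J$ and a segment $(i,j]$. At time $i$, $\mathsf C$ maps the unit ball into $(\sqrt d/p)\mathcal K_i$. At time $j$, we have $\|\mathsf Sx\|_2\le|x|_j/q$. Hence
$$\|\mathsf{SJC}\|_{ij}\le\frac{\sqrt d}{pq}\max_\pi\|\Phi\|_{\mu_i\otimes\pi\otimes\rho_j},\qquad\Phi(\tau',\tau,\tau'')=M(\tau'')\mathsf J(\tau)M(\tau').\tag{C.2}$$

Expand $\mathsf J$ as a signed sum of words in $\mathsf B$ and $\mathsf G$, each of length at most $\ell=2m+4$. Expand each word over the ways of dividing $(i,j]$ into consecutive pieces, one per letter. A letter $\mathsf B$ receives a piece of length zero or one. This gives
$$\Phi=\sum_\nu\epsilon_\nu\,\mathcal G_\nu P,$$
with $H^{O(m)}$ terms and signs $\epsilon_\nu$. Here $\mathcal G_\nu$ is the product of the compressions of the nonempty $\mathsf G$-pieces. The list of terms does not depend on $P$.

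The signs sum to zero. Indeed, their sum is the coefficient of $z^{j-i}$ after substituting $1-z$ for $\mathsf B$ and $(1-z)^{-1}$ for $\mathsf G$. This substitution annihilates $\mathsf E$ and $\mathsf F$, and hence $\mathsf J$. Therefore
$$\Phi=\sum_\nu\epsilon_\nu\big[(\mathcal G_\nu Q-Q)+\mathcal G_\nu(P-Q)\big].$$

For the first part, telescoping and Lemma B.2 give
$$\|\mathcal G_\nu Q-Q\|_\Pi\le d^{2\ell}\sum_I\|P-Q\|_{\xi_I}.$$

For the second part, define a product design $\xi_\nu$. Its first factor is $\mu_i$ and its last factor is $\rho_j$. It has the factor $\sum_s|e_s|$ on each nonempty $\mathsf G$-piece, and the constant factor $1$ on each nonempty $\mathsf B$-piece. Its weight is at most $(d^2A)^\ell$. We claim that, for every $\pi$,
$$\|\mathcal G_\nu(P-Q)\|_{\mu_i\otimes\pi\otimes\rho_j}\le\|P-Q\|_{\xi_\nu}.$$
To see this, apply the triangle inequality. Fix the paths on the $\mathsf B$-pieces and one index $s$ for each $\mathsf G$-piece. It remains to sum $\pi(\tau)\prod|\phi_s|$ over the paths on the $\mathsf G$-pieces. Summing from the last piece to the first, and using $\|\phi_s\|_\Pi\le1$, bounds this by one.

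Add all the designs $\xi_I$ and $\xi_\nu$, over all $\mathsf J$ and all segments. The sum has weight $(dAH)^{O(m)}$, so it is at most that multiple of some policy $\pi_{d,m}(Q)$. Sum (C.2) over $j$. ∎

### C.3 The Quadratic Inequality

**Lemma C.2.** If $\gamma\le1/(16\lambda^3)$ and $\eta<1/(640m\lambda^4)$, then
$$\|\mathsf Z\|\le20m\lambda^2\eta+\tfrac12(\lambda\gamma)^m.\tag{C.3}$$

**Proof.** *Step 1: Identities.* Put $\Xi=1-\mathsf S-\mathsf C$, and define
$$\mathsf Y_0=\mathsf{SN}(1-\mathsf S)\mathsf B,\qquad\mathsf Y_{k+1}=\mathsf Y_k\mathsf F(1-\mathsf S).$$
The proof rests on two expressions for $\mathsf Y_0$:
$$\mathsf Y_0=\mathsf{ZB}+\mathsf{SN}\,\Xi\,\mathsf B=\mathsf{SF}-\mathsf{SN}\cdot\mathsf{SB}.\tag{C.4}$$
The first shows that $\mathsf Y_0$ is small when $\mathsf Z$ is small. The second connects it to the quantities measured by $\eta$. From the second, by induction,
$$\mathsf Y_k=\mathsf{SF}^{k+1}-\mathsf{SN}\cdot\mathsf{SBF}^k-\sum_{l<k}\mathsf Y_l\mathsf F\cdot\mathsf{SF}^{k-1-l}.\tag{C.5}$$

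Since $\mathsf N=\mathsf{GE}+\mathsf{FN}$, we also have
$$\mathsf Z=\mathsf{SGEC}+\mathsf{SN}\cdot\mathsf{SEC}+\mathsf Y_0\mathsf{NC},$$
$$\mathsf Y_k\mathsf{NC}=\mathsf Y_k\mathsf{GEC}+\mathsf Y_k\mathsf{FZ}+\mathsf Y_{k+1}\mathsf{NC}.$$
Combining these gives
$$\mathsf Z=\mathsf{SGEC}+\mathsf{SN}\cdot\mathsf{SEC}+\sum_{k<m}\big(\mathsf Y_k\mathsf{GEC}+\mathsf Y_k\mathsf{FZ}\big)+\mathsf Y_m\mathsf{NC}.\tag{C.6}$$

*Step 2: A small error is much smaller.* Assume for now that $\|\mathsf Z\|\le z_0:=1/(16\lambda^2)$. We claim that
$$\|\mathsf Y_k\|\le\frac{(\lambda\gamma)^k}{8\lambda}+4\lambda\eta\qquad\text{for }0\le k\le m.\tag{C.7}$$
For $k=0$, (C.4) gives $\|\mathsf Y_0\|\le\lambda z_0+\lambda^2\gamma\le1/(8\lambda)$.

Suppose that (C.7) holds up to some $k<m$. Then
$$\lambda\sum_{l\le k}\|\mathsf Y_l\|\le\tfrac14+4m\lambda^2\eta\le\tfrac12.\tag{C.8}$$
Multiply (C.5) on the right by $\mathsf{FC}$ or by $\mathsf{GEC}$. Each term then ends in $\mathsf{SJC}$ for some $\mathsf J\in\mathcal J$. Hence
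$$\max\{\|\mathsf Y_k\mathsf{FC}\|,\ \|\mathsf Y_k\mathsf{GEC}\|\}\le(1+\lambda+\tfrac12)\eta\le2\lambda\eta.\tag{C.9}$$
Since $\mathsf Y_{k+1}=\mathsf Y_k\mathsf{FC}+\mathsf Y_k\mathsf F\,\Xi$, we get $\|\mathsf Y_{k+1}\|\le2\lambda\eta+\lambda\gamma\|\mathsf Y_k\|$. As $\lambda\gamma\le1/2$, this proves (C.7).

Insert (C.7)–(C.9) into (C.6), and use $\|\mathsf C\|\le2$:
$$\|\mathsf Z\|\le(1+\lambda+2m\lambda+8\lambda^2)\eta+\tfrac12\|\mathsf Z\|+\tfrac14(\lambda\gamma)^m.$$
This implies (C.3). By the hypotheses, the right side of (C.3) is strictly less than $z_0$.

*Step 3: Continuity.* For $t\in[0,1]$, let $\mathsf X^{(t)}$ multiply the value of $\mathsf X$ on each path of length $k$ by $t^k$. This map preserves sums and products, does not increase norms, and fixes $1$, $\mathsf S$ and $\mathsf C$. So Steps 1 and 2 apply to the scaled elements with the same constants.

The function $t\mapsto\|\mathsf Z^{(t)}\|$ is continuous. It vanishes at $t=0$, because $\mathsf N$ vanishes on empty paths. By Step 2 it never equals $z_0$. It therefore stays below $z_0$, and Step 2 at $t=1$ proves the lemma. ∎

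**Proof of Theorem 4.1.** In all cases,
$$\|P-Q\|_\Pi\le1280\,m\lambda^4\eta+(32\lambda^3\gamma)^m.$$
If the hypotheses of Lemma C.2 hold, this follows from that lemma and (C.1). If either fails, the right side is at least $2$, and the bound is trivial. Define
$$\pi_{\exp}(Q)=\sum_{d,m\ge1}\frac{2^{-m}}{d(d+1)}\,\pi_{d,m}(Q).$$
The quantity $\|P-Q\|_\pi$ is linear in $\pi$, so Lemma C.1 also holds for this policy. Since $\lambda\le W^{O(1)}$, taking the infimum over $(p,q)$ completes the proof. ∎

## D Proofs for the Algorithm

**Proof of Theorem 4.2.** Rewards lie in $[0,1]$, so every policy's values in $P$ and $Q_t$ differ by at most $\|P-Q_t\|_\Pi/2$. Hence $V^*-V^{\pi^t}\le\|P-Q_t\|_\Pi$.

For each $f$, we have $\prod_tQ_t(\tau^t)\ge p^1(f)\prod_tP_f(\tau^t)$. Pinsker's inequality gives
$$\frac12\,\mathbb E\sum_t\|P-Q_t\|^2_{\pi_{\exp}(Q_t)}\le\mathbb E\sum_t\log\frac{P(\tau^t)}{Q_t(\tau^t)}\le\omega_T.$$
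Apply Theorem 4.1 to each $Q_t$, and use Cauchy–Schwarz. ∎

**Proof of Corollary 4.3.** For part 1, take $\beta=0$ and $m=1$.

For part 2, take $m=\lceil\log(2/\varepsilon)/(2c\log W)\rceil$. Then $(W^c\beta)^m\le\varepsilon/2$ and $W^{2cm}\le2W^{2c}/\varepsilon$. So $\mathbb E\operatorname{Reg}(T)\le\varepsilon T$.

For part 3, put $k=2HT\max\{S,|\mathcal O|\}$. Round every initial, transition and emission probability up to a multiple of $1/k$, and renormalize. Each probability shrinks by a factor of at most $1+1/(2HT)$. The rounded model therefore satisfies $P\le e^{1/T}P_f$. Use the uniform prior on all rounded models. ∎

## E Proof of the Characterization

### E.1 Upper Bound

*Representation.* At times $1\le h\le H-2$, use the state $P(\tau)\cdot(1,b,x_h)$. Here $P(\tau)$ is the product of the observation probabilities so far, and $b$ is the conditional mean of the next observation.

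On observing $o$, put $w'=(w+ob)/2$. The three kinds of action send $(w,b,x)$ to
$$\big(w',\,0,\,D_{h,a}x/2\big),\qquad\big(w',\,0,\,\pm w'K_{\cdot j}\big),\qquad\big(w',\,(Lx)_i/(4\Gamma),\,0\big),$$
respectively. Step 1 applies these maps to $(1,0,x_0)$. At step $H-1$, we additionally add $y^\top x'/(2\Gamma)$ to the second coordinate, where $x'$ is the new third coordinate, and then discard $x'$. Step $H$ returns $w'$.

Consider states $(1,b,0)$ with $|b|\le1/2$ and $(1,0,x)$ with $\|x\|_2\le1$. Along a path, each evolves into the path's probability times a vector of norm at most $\Gamma+2$. Every unit vector is a combination of such states with absolute coefficients summing to at most $7$. So we have an $(n+2,21\Gamma)$-representation.

*Kalman coefficient.* Use uniform roll-ins and tests, with $A=3n+2$. Let $(p,q)$ be admissible in the definition of $\kappa_\beta(K,L)$. Take $\mathcal N_h=\{(0,0)\}\times\operatorname{weak}_q(L)$ for $h\le H-2$, and $\mathcal N_{H-1}=\{0\}$.

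The next observation gives $|(w,b,x)|_h\ge\max\{|w|,|b|\}$. For $h\le H-2$, the test actions give $|(w,b,x)|_h\ge\|Lx\|_2/(2\Gamma A)$. By (F1), the first condition of Definition 3.1 holds with $q/(4\Gamma A)$.

Weighting a final reset $(j,\pm)$ by $\pm z_j/2$ shows that $(0,0,Kz)\in A\mathcal K_h$ for $\|z\|_2\le1$. By (F2), the second condition holds with $p/A$. Hence $\kappa_\beta\le4\Gamma A^2\kappa_\beta(K,L)$.

*Prior.* Take a maximal $\zeta$-separated set of admissible parameters, using the maximum of the parameter norms. Its log-cardinality is $O(Hn^2\log(\Gamma/\zeta))$. By telescoping, admissible parameters within $\zeta$ of each other give observation means within $(H+1)\Gamma\zeta$. All means lie in $[-1/2,1/2]$, so the KL divergence per observation is at most the squared difference of the means. With $\zeta=1/(T(H+1)^2\Gamma)$, the uniform prior has $\omega_T=O(Hn^2\log(\Gamma HT))$.

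The upper bound follows from Corollary 4.3(2), since $\kappa_\beta(K,L)$ is nonincreasing in $\beta$. ∎

### E.2 Lower Bound

We construct a lock whose signal starts in a hard-to-see direction and gradually moves to a hard-to-steer direction. If $\kappa_{1/\Gamma}(K,L)=1$, there is nothing to prove. Otherwise put $\ell=H-1$, and fix $\kappa$ with
$$1\le\kappa<\kappa_{1/\Gamma}(K,L),\qquad\kappa\le2^{\ell/2}.$$

*Step 1: The instances.* For $0\le h\le\ell$, let $p_h=\kappa^{-h/\ell}$ and $q_h=\kappa^{h/\ell-1}$. Since $1/(p_hq_h)=\kappa$, none of these pairs is admissible. So there are unit vectors $u_h,v_h$ with
$$\|K^\top u_h\|_2\le p_h,\qquad\|Lv_h\|_2\le q_h,\qquad b_h:=u_h^\top v_h>1/\Gamma.$$
For a secret $\theta\in\{0,1\}^\ell$, set
$$x_0=v_0,\qquad y=v_\ell,\qquad D_{h,\theta_h}=\frac{v_hu_{h-1}^\top}{b_{h-1}},\qquad D_{h,1-\theta_h}=0.$$
A product of control matrices over $(i,j]$ is either zero or $v_ju_i^\top/b_i$. The model therefore belongs to the class. Playing $\theta$ has value $1/2+1/(4\Gamma)$, and every other control sequence has value $1/2$. The *null model* has the same $x_0$ and $y$, and all its control matrices are zero.

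*Step 2: Information per episode.* An observation can have different means in the two models only if it reads the result of a nonempty run of controls. Let $(i,j]$ be the maximal such run. It must begin at time zero or just after a reset, and it must agree with $\theta$. The null mean is then zero. The mean under $\theta$ has absolute value at most
$$\frac1{2\Gamma}\cdot\frac{p_i}{b_i}\cdot q_j\le\frac{\kappa^{(j-i)/\ell}}{2\kappa}\le\frac{2^{(j-i)/2}}{2\kappa}.$$
This covers the initial vector and the final readout, because $p_0=q_\ell=1$.

The KL divergence from a fair coin to a coin with mean $b\in[-1/2,1/2]$ is $-\frac12\log(1-b^2)\le b^2$. Under the null model, the learner's actions are independent of $\theta$. A uniformly random $\theta$ agrees with a given run on $(i,j]$ with probability $2^{-(j-i)}$. Let $\mathbb P_0$ and $\mathbb P_\theta$ be the laws of $T$ episodes together with the learner's output. The chain rule gives
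$$2^{-\ell}\sum_\theta\operatorname{KL}(\mathbb P_0\,\|\,\mathbb P_\theta)\le\frac{TH}{4\kappa^2}.\tag{E.1}$$

*Step 3: Reduction to testing.* Let $g_\theta$ be the probability that the output policy plays $\theta$ when its observations are fair coins. Its value in model $\theta$ is at most $1/2+g_\theta/(4\Gamma)$. Expected suboptimality at most $1/(16\Gamma)$ therefore forces $\mathbb E_\theta g_\theta\ge3/4$ for every $\theta$.

On the other hand, $\sum_\theta g_\theta\le1$, so the average of $\mathbb E_0g_\theta$ is at most $2^{-\ell}\le1/4$. The average total variation distance between $\mathbb P_0$ and $\mathbb P_\theta$ is thus at least $1/2$. Pinsker's inequality and (E.1) give $T\ge2\kappa^2/H$. Taking the supremum over $\kappa$ proves the lower bound. ∎

**Proof of Corollary 4.5.** In part 1, sufficiency is the upper bound of Theorem 4.4. For necessity, apply the lower bound with $\Gamma=1/\beta(n)$, $H=n+2$ and $\varepsilon=1/(16\Gamma)$.

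For part 2, $\operatorname{weak}_q(L)$ contains $\ker L$, and $\operatorname{weak}_p(K^\top)$ contains $(\operatorname{range}K)^\perp$. Both inclusions are equalities for small $p$ and $q$. So $\kappa_0(K,L)<\infty$ if $\ker L\subseteq\operatorname{range}K$. Otherwise $\kappa_\beta(K,L)=\infty$ for all sufficiently small $\beta$. ∎
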